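# A First-Moment Proof of Fine-Grained Hardness Near the Hard-Core Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must one know about a random gadget to prove hardness just above a phase transition? Ju, Liu and Yin showed that, for the hard-core model on $n$-vertex $d$-regular graphs at fugacity $(1+\delta)\lambda_{\mathrm c}(d)$, sampling or counting in time $\mathrm{poly}(n)\exp\{O((n\delta^2/d)^{1-\gamma})\}$ would solve SAT on inputs of length $s$ in time $\exp\{\widetilde O(s^{1-\gamma})\}$. Their theorem covers $\delta=\Theta(n^{-a})$ with $\gamma/(1+2\gamma)\le a<1/2$, and its proof rests on sharp mixed second moments of critical random graphs.

We give a short proof with no second moment. Gadgets are joined through trees. An elementary first moment bounds the phase weights from above, and the Bethe inequality for bipartite graphs gives a matching lower bound on the partition function of every realization. The reduction makes a single oracle call, so the theorem extends to all $0<a<1/2$. This answers a question of Ju, Liu and Yin.

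## 1. Introduction

Why is approximate counting hard when the fugacity is only polynomially close to its critical value? The hard-core model on a graph $G$ at fugacity $\lambda>0$ is the distribution

$$
\mu_G(I)=\frac{\lambda^{|I|}}{Z_G},\qquad Z_G=\sum_I\lambda^{|I|},
$$

on the independent sets $I$ of $G$. For maximum degree $d\ge3$, its complexity changes at the tree-uniqueness threshold

$$
\lambda_{\mathrm c}=\lambda_{\mathrm c}(d)=\frac{(d-1)^{d-1}}{(d-2)^d}.
$$

Approximate sampling and counting take polynomial time below the threshold [Wei06] and at it [CCYZ25]. At any fixed larger fugacity they are NP-hard [Sly10, SS14, GŠV16].

Ju, Liu and Yin [JLY26] studied $\lambda=(1+\delta)\lambda_{\mathrm c}$ with $\delta$ tending to zero. They identified $n\delta^2/d$ as the exponent of the worst-case Glauber mixing time. Their fine-grained reduction, [JLY26, Theorem 1.6], shows that no algorithm can improve this exponent by a fixed power unless SAT admits the same improvement. That reduction is the subject of this paper. Its original proof takes up Sections 6–8 and Appendices B and C of [JLY26].

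### 1.1. Main results

Both tasks below take a simple $d$-regular graph $G$ and a rational $\delta>0$, and use the fugacity $\lambda=(1+\delta)\lambda_{\mathrm c}$.

**Problem 1.1 (Counting).** Return a number that lies in $[\frac9{10}Z_G,\frac{11}{10}Z_G]$ with probability at least $3/4$.

**Problem 1.2 (Sampling).** Return an independent set whose law is within total variation distance $1/10$ of $\mu_G$.

A *schedule of exponent $a$* is a sequence of positive rationals $\delta_n=\Theta(n^{-a})$ such that $\delta_n$ can be computed exactly in time $\mathrm{poly}(n)$. It need not be monotone.

**Theorem 1.3 (Fine-grained reduction from SAT).** *Fix $d\ge3$, $0<\gamma<1$, $0<a<1/2$ and a schedule $(\delta_n)$ of exponent $a$. Suppose that, for all large $n$, a randomized algorithm solves Problem 1.1 or Problem 1.2 at distance $\delta_n$ on all simple $n$-vertex $d$-regular graphs in worst-case time*

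$$
\mathrm{poly}(n)\exp\bigl\{O\bigl((n\delta_n^2/d)^{1-\gamma}\bigr)\bigr\}.
$$

*Then a randomized algorithm decides SAT on inputs of binary length $s\ge2$, with success probability at least $2/3$, in worst-case time $\exp\{\widetilde O(s^{1-\gamma})\}$. The power of $\log s$ hidden by $\widetilde O$ is an absolute constant.*

This is [JLY26, Theorem 1.6] without its hypothesis $a\ge\gamma/(1+2\gamma)$. For smaller $a$, only a weaker saving was known [JLY26, Proposition 6.9], and the full saving was posed as a question in [JLY26, Section 9]. The hypothesis was needed to pay for repeated trials. Our reduction has none.

**Theorem 1.4 (One query suffices).** *Fix $d\ge3$, $0<a<1/2$ and a schedule $(\delta_n)$ of exponent $a$. For each of Problems 1.1 and 1.2, there is a randomized polynomial-time reduction from SAT with success probability at least $2/3$. It makes at most one query, to a simple $n$-vertex $d$-regular graph at distance $\delta_n$, where*

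$$
n=s^{O(1)},\qquad n\delta_n^2=\widetilde O(s).
$$

*The oracle need only be correct for large $n$. The sampling reduction never accepts an unsatisfiable formula.*

Theorem 1.3 follows by running the assumed algorithm on this query. Likewise, a polynomial-time algorithm along any such schedule would put SAT in $\mathsf{BPP}$ and so give $\mathsf{NP}=\mathsf{RP}$. This recovers [JLY26, Corollary 1.8].

**Remark 1.5.** Our gadgets are larger than those of [JLY26] by a factor of order $\log^4(1/\delta)$, which the $\widetilde O$ in Theorem 1.3 absorbs. We do not reprove the refinements that are sensitive to this factor, namely Corollary 1.7, Remark 1.9 and Theorem 2.8 of [JLY26]. Nor do we treat that paper's results on algorithms, mixing times and spectral independence.

### 1.2. Related work

**Phase gadgets.** Dyer, Frieze and Jerrum [DFJ02] introduced random bipartite gadgets and the first-moment function that we call $\phi$. Mossel, Weitz and Wormald [MWW09] added a second-moment analysis. Sly [Sly10] attached $(d-1)$-ary trees to such a gadget and encoded MAX-CUT by joining their roots. Our graph is a variant of his, with trees so large that their leaves form a constant fraction of the gadget. Sly and Sun [SS14] avoided second moments at fixed $\delta$ by using the Bethe free energy and local weak convergence. Their limiting argument does not bound the gadget size as $\delta\to0$.

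**Hardness near criticality.** Galanis, Štefankovič and Vigoda [GŠV26] proved near-critical hardness for dense Ising models. From [JLY26] we take the overall plan: a quasilinear PCP, gadgets with about $\delta^{-2}$ vertices and a quartic double well, and about $\delta^{-1}$ edges between adjacent gadgets. The analysis in [JLY26] uses local limit theorems, a hypercontractive inequality, mixed second moments, conditioning on simplicity, and a reweighted graph law with its own sampler. We need none of these, and we use no lemma of [JLY26].

**The Bethe inequality.** Ruozzi [Ruo12] proved that the Bethe approximation is a lower bound for log-supermodular models, including the bipartite hard-core model. Weller and Jebara [WJ14] gave another proof by pinning variables. Galanis and Štefankovič [GŠ26] recently used Ruozzi's theorem for a deterministic lower bound on regular bipartite graphs. We include a short proof of the case we need, in the style of the capacity arguments of [Gur08, SV17]. The link between the Bethe functional and first moments is also well known [Von13]. Our main new step, Lemma 5.2, carries the lower bound over to the non-bipartite graphs of the reduction.

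## 2. Proof outline

This section describes the construction, states the bounds it satisfies, and deduces Theorem 1.4. The bounds are proved in Sections 3–5.

For a graph $H$ and $\sigma\in\{\pm\}^{V(H)}$, let $\mathrm{unc}(\sigma)$ be the number of *uncut* edges, those $uv$ with $\sigma_u=\sigma_v$. We reduce from the following standard consequence of Dinur's PCP theorem, derived in Appendix A.

**Lemma 2.1 (Source problem).** *There are absolute constants $\Delta$ and $\nu\in\mathbb Q_{>0}$ with the following property. From a SAT instance of length $s$ one can compute in polynomial time an integer $\tau$ and a simple graph $H$ of maximum degree at most $\Delta$ on $m=\widetilde O(s)$ vertices. If the instance is satisfiable, some $\sigma$ has $\mathrm{unc}(\sigma)\le\tau$. Otherwise every $\sigma$ has $\mathrm{unc}(\sigma)\ge\tau+\nu m$.*

From now on $d$ and $\Delta$ are fixed and $D=d-1$. Asymptotic estimates on the construction refer to $\delta\to0$. They are uniform in $H$, $m$, $\sigma$ and the random choices.

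### 2.1. Graph construction

For rational $0<\delta\le1/2$, put

$$
L=\lceil\log_2(1/\delta)\rceil,\qquad k=2d\lceil L^3/\delta\rceil,\qquad r=\lceil\log_D(L/\delta)\rceil,\qquad N=kD^r,\qquad J=\frac{24D}{d^3}\,k\delta .
$$

The number $J=\Theta(L^3)$ will be the cost of an uncut edge. Since $r$ and $\log N$ are $O(L)$, we have

$$
D^{-r}=o(\delta),\qquad r\log N=o(J). \tag{2.1}
$$

The vertices of our graph are divided into *classes*, and its edges into *bundles*. Let $A,B$ be classes such that $|B|$ divides $|A|$. To join them by a bundle, give each vertex of $A$ one half-edge and each vertex of $B$ exactly $|A|/|B|$ half-edges, and match the two sets of half-edges uniformly at random. The bundle has *width* $|A|$ and contains no parallel edges. Different bundles are independent.

**Construction 2.2.** Let $H$ be a simple graph on $m$ vertices with maximum degree at most $\Delta$, and put $T=\max\{d,\Delta\}$. At each vertex of $H$, give the incident edges distinct indices in $\mathbb Z_T$.

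1. **Cores.** For each $v\in V(H)$, take classes $V^+_{v,i}$ and $V^-_{v,i}$ of size $N$, for $i\in\mathbb Z_T$. Join $V^+_{v,i}$ to $V^-_{v,i+\ell}$ by a bundle for each offset $0\le\ell<d$.

2. **Hourglasses.** Let $uv\in E(H)$ have index $i$ at $u$ and index $j$ at $v$. Delete the bundles $V^+_{u,i}V^-_{u,i}$ and $V^+_{v,j}V^-_{v,j}$. For each sign, join $V^\pm_{u,i}$ to $V^\pm_{v,j}$ by an *hourglass*. This is a path of $2r+1$ bundles through $2r$ new classes, and the class sizes along it, ends included, are
$$
kD^r,\ kD^{r-1},\ \dots,\ kD,\ k,\ k,\ kD,\ \dots,\ kD^{r-1},\ kD^r .
$$
The middle bundle, of width $k$, is the *waist*.

The resulting graph $G$ is always simple and $d$-regular. Its order $n_0$ is not random, is divisible by $2d$, and satisfies

$$
n_0=\Theta(mN)=\Theta\bigl(m\,\delta^{-2}\log^4(1/\delta)\bigr). \tag{2.2}
$$

We use three further properties.

- The classes of each core stay connected, through the bundles of offsets $1$ and $2$.
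- No class belongs to two hourglasses.
- Deleting all waists leaves a bipartite graph $G^\circ$, because the classes then form bipartite cores with pendant paths.

### 2.2. Phase weights

The *phase* $\sigma_v(I)$ of an independent set $I$ is $+$ if $I$ has at least as many vertices in $\bigcup_iV^+_{v,i}$ as in $\bigcup_iV^-_{v,i}$, and is $-$ otherwise. Let $Z_\sigma$ be the total weight of the independent sets with phase vector $\sigma$.

Write $\mathsf H$ for Shannon entropy with natural logarithms, and $h(\alpha)=\mathsf H(\alpha,1-\alpha)$. On the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$, define

$$
\begin{aligned}
\mathsf I(\alpha,\beta)&=h(\alpha)+h(\beta)-\mathsf H(\alpha,\beta,1-\alpha-\beta),\\
\phi(\alpha,\beta)&=\tfrac1d\bigl[h(\alpha)+h(\beta)+(\alpha+\beta)\log\lambda\bigr]-\mathsf I(\alpha,\beta).
\end{aligned}
$$

Thus $\mathsf I(\alpha,\beta)$ is the mutual information of two bits that have means $\alpha,\beta$ and are never both $1$. Put $\phi^*=\max\phi$.

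**Theorem 2.3 (Bounds for phase weights).** *For every $\sigma\in\{\pm\}^{V(H)}$,*

$$
\log\mathbb E Z_\sigma\le|E(G)|\,\phi^*-J\,\mathrm{unc}(\sigma)+o(Jm), \tag{2.3}
$$

*and every realization of $G$ satisfies*

$$
\log Z_G\ge|E(G)|\,\phi^*-J\,\mathrm{unc}(\sigma)-o(Jm). \tag{2.4}
$$

Both bounds come from the Bethe functional, evaluated on densities that are constant on classes. Section 4 optimizes this functional by treating each hourglass as a chain of resistors. The first moment exceeds the optimum by $O(mr\log N)$, the cost of enumerating the densities. The value $\log Z_G$ falls short of it by at most $O(mkD^{-r})$, the cost of conditioning on the waists. By (2.1), both errors are $o(Jm)$.

### 2.3. Sampling and counting reductions

*Proof of Theorem 1.4.* Compute $(H,\tau)$ from Lemma 2.1. If $m$ is below a suitable constant, try all cuts. So assume that $m$ is large.

**Choosing the size.** Test $n=2dm,4dm,8dm,\dots$ and stop at the first $n$ that is at least the order $n_0$ of Construction 2.2 at distance $\delta_n$. By (2.2), that order is $\Theta(mn^{2a}\log^4n)$. Hence the first test fails, and the search ends because $a<1/2$. The failed test at $n/2$ gives $n^{1-2a}=O(m\log^4n)$. Therefore

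$$
n=m^{O(1)},\qquad n\delta_n^2=O(m\log^4m)=\widetilde O(s).
$$

Also $\delta_n\to0$ as $m\to\infty$, so Theorem 2.3 applies.

**The query.** Generate $G$ at distance $\delta_n$. Drawing each random index from $n$ fair bits takes polynomial time and changes the law of $G$ by $o(1)$ in total variation. Add $(n-n_0)/(2d)$ disjoint copies of $K_{d,d}$ and query the resulting $n$-vertex graph. A sample restricts to a sample for $G$ with no larger error. A count gives an estimate $\widehat Z$ of $Z_G$ with the same relative error, after division by $2(1+\lambda)^d-1$ for each added copy.

**The gap.** Put $W=|E(G)|\phi^*-J\tau$. Let $Z_{\rm bad}$ be the sum of $Z_\sigma$ over all $\sigma$ with $\mathrm{unc}(\sigma)\ge\tau+\nu m$. There are at most $2^m=e^{o(Jm)}$ terms. By (2.3) and Markov's inequality, with probability $1-o(1)$,

$$
\log Z_{\rm bad}\le W-\tfrac34\nu Jm .
$$

If the formula is unsatisfiable, then $Z_G=Z_{\rm bad}$. If it is satisfiable, then (2.4) gives

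$$
\log Z_G\ge W-\tfrac14\nu Jm .
$$

**Sampling.** Accept if the sample $I$ has $\mathrm{unc}(\sigma(I))<\tau+\nu m$. An unsatisfiable formula is never accepted. For a satisfiable formula, $Z_{\rm bad}/Z_G=o(1)$ with probability $1-o(1)$, so we accept with probability at least $9/10-o(1)$.

**Counting.** Accept if $\log\widehat Z>W-\frac12\nu Jm$, computing both sides to within $1$. The answer is correct with probability at least $3/4-o(1)$. The comparison takes polynomial time: $\phi$ has modulus of continuity $O(\varepsilon\log(1/\varepsilon))$, so a grid of mesh $n^{-2}$ determines $|E(G)|\phi^*$ to within $o(1)$. ∎

## 3. Preliminaries

Let $F$ be a graph. A vector $q\in[0,1]^{V(F)}$ is *feasible* if $q_u+q_v\le1$ for every edge $uv$. Its *Bethe entropy* and *Bethe functional* are

$$
S_F(q)=\sum_vh(q_v)-\sum_{uv\in E(F)}\mathsf I(q_u,q_v),\qquad \Phi_F(q)=S_F(q)+\sum_vq_v\log\lambda .
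$$

If $F$ is $d$-regular, sharing each vertex term among the incident edges gives

$$
\Phi_F(q)=\sum_{uv\in E(F)}\phi(q_u,q_v). \tag{3.1}
$$

For vertex fugacities $\boldsymbol\lambda=(\lambda_v)$, write $Z_F(\boldsymbol\lambda)=\sum_I\prod_{v\in I}\lambda_v$.

**Lemma 3.1 (Bethe inequality [Ruo12]).** *Let $F$ be a simple bipartite graph and let $q$ be feasible. For all positive fugacities,*

$$
\log Z_F(\boldsymbol\lambda)\ge S_F(q)+\sum_vq_v\log\lambda_v . \tag{3.2}
$$

*Consequently, if $q$ takes only the values $0$ and $1$ on a set $P$, then the independent sets that agree with $q$ on $P$ have total weight at least $e^{\Phi_F(q)}$ at fugacity $\lambda$.*

*Proof.* By continuity, we may assume $0<q_v<1$ when proving (3.2). We use induction on the number of edges. With no edges, the claim is $\log(1+\lambda_v)\ge h(q_v)+q_v\log\lambda_v$, which is Jensen's inequality.

Take an edge $uv$ and put $\alpha=q_u$, $\beta=q_v$. Fix all other fugacities and put $\Lambda=\sum_{w\ne u,v}q_w\log\lambda_w$. With fugacities $x$ at $u$ and $y$ at $v$, write

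$$
Z_{F-uv}=A+Bx+Cy+Kxy,\qquad\text{so that}\qquad Z_F(\boldsymbol\lambda)=A+B\lambda_u+C\lambda_v .
$$

The classical correlation inequality for bipartite graphs gives $AK\le BC$. To see this, take independent sets $I,I'$ of $F-uv$ with $u,v\in I$ and $u,v\notin I'$. Consider the component of $u$ in the subgraph induced by $I\triangle I'$. Paths in it alternate between $I$ and $I'$, so its vertices from $I$ all lie on the side of $u$. Hence it misses $v$. Exchanging $I$ and $I'$ on this component gives two independent sets, one containing $v$ but not $u$ and the other containing $u$ but not $v$. This map is injective and preserves the product of the weights.

It follows that $Z_{F-uv}\le A(1+Bx/A)(1+Cy/A)$. Choose

$$
x=\frac{A\alpha}{B(1-\alpha)},\qquad y=\frac{A\beta}{C(1-\beta)},
$$

for which this upper bound equals $A/[(1-\alpha)(1-\beta)]$. The induction hypothesis for $F-uv$ then rearranges to

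$$
(1-\alpha-\beta)\log A+\alpha\log B+\beta\log C\ \ge\ S_{F-uv}(q)+\Lambda-h(\alpha)-h(\beta).
$$

By Jensen's inequality,

$$
\log Z_F(\boldsymbol\lambda)\ \ge\ \mathsf H(\alpha,\beta,1-\alpha-\beta)+(1-\alpha-\beta)\log A+\alpha\log(B\lambda_u)+\beta\log(C\lambda_v).
$$

These two inequalities give (3.2), since $S_F(q)=S_{F-uv}(q)-\mathsf I(\alpha,\beta)$.

For the last assertion, give each $v\in P$ fugacity $M\lambda$ if $q_v=1$ and $\lambda/M$ if $q_v=0$. Subtract $\sum_{v\in P}q_v\log M$ from both sides of (3.2) and let $M\to\infty$. ∎

## 4. The Bethe functional near criticality

### 4.1. The cost of one edge

The maximum of $\phi$ is degenerate at $\lambda_{\mathrm c}$. It becomes nondegenerate if we use the *square* of the imbalance as a coordinate. Put $\kappa=d/(2(d-2))$.

**Lemma 4.1 (Edge cost).** *For small $\delta$ there are $\bar p=1/d+O(\delta)$ and $\rho>0$, with $\rho^2=(6D/d^3+o(1))\delta$, such that the symmetric function*

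$$
U(x,y)=\phi^*-\phi(\bar p+x,\bar p+y)
$$

*has the following properties.*

1. *$U(\rho,-\rho)=0$.*
2. *$U(x,y)\ge c\,[(x+y)^2+(x^2-\rho^2)^2]$ on its whole domain, where $c=c(d)>0$.*
3. *If $x,y=O(\rho)$, then $U(x,y)=\kappa(x+y)^2+O(\rho^3)$.*

*Proof.* With $t=\log(1+\delta)$, the definition of $\phi$ expands to

$$
\phi(\alpha,\beta)=-(1-\alpha-\beta)\log(1-\alpha-\beta)+g(\alpha)+g(\beta)+\frac td(\alpha+\beta),
$$

where $g(\alpha)=\frac1d\bigl[\alpha\log(\lambda_{\mathrm c}/\alpha)+D(1-\alpha)\log(1-\alpha)\bigr]$.

**The maximizer at $t=0$.** The corners $(1,0)$ and $(0,1)$ are not maximizers, because $\phi(1,0)=\frac1d\log\lambda$ while $\max_\alpha\phi(\alpha,0)=\frac1d\log(1+\lambda)$. At every other boundary point, the derivative toward the interior is $+\infty$. At an interior critical point, $R=\alpha/(1-\alpha-\beta)$ and $R'=\beta/(1-\alpha-\beta)$ satisfy the tree recursion

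$$
R=\lambda_{\mathrm c}(1+R')^{-D},\qquad R'=\lambda_{\mathrm c}(1+R)^{-D}.
$$

By uniqueness at the threshold [Kel85], the only positive solution is $R=R'=1/(d-2)$. So $(1/d,1/d)$ is the unique maximizer when $t=0$.

**Local expansion.** Put $\xi=\alpha+\beta-2/d$ and $\eta=(\alpha-\beta)^2/4$. Near $(1/d,1/d)$ the function $\phi$ is analytic and even in $\alpha-\beta$. It therefore equals $\psi(\xi,\eta)$ for a function $\psi$ that is analytic in a fixed disc about the origin. At $1/d$ we have

$$
g'=\log\frac d{d-2}-1,\qquad g''=0,\qquad g'''=\frac{d^2}D,\qquad g''''=-\frac{2d^3(d-2)}{D^2}.
$$

Hence $\psi=\psi(0,0)+t\xi/d-Q(\xi,\eta)+O(\|(\xi,\eta)\|^3)$, where the remainder does not depend on $t$ and

$$
Q(\xi,\eta)=\kappa\xi^2-\frac{d^2}{2D}\,\xi\eta+\frac{d^3(d-2)}{6D^2}\,\eta^2 .
$$

The discriminant of $Q$ is $\frac{d^4}{4D^2}-\frac{d^4}{3D^2}<0$, so $Q$ is positive definite. Thus $\psi$ is strongly concave on a smaller fixed disc $\mathcal B$. By the implicit function theorem, its critical point there is

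$$
\xi_*=\frac{4(d-2)}{d^2}\,t+O(t^2),\qquad \eta_*=\frac{6D}{d^3}\,t+O(t^2)>0 .
$$

Set $\bar p=1/d+\xi_*/2$ and $\rho=\sqrt{\eta_*}$. At $(\alpha,\beta)=(\bar p+x,\bar p+y)$ we then have

$$
\xi-\xi_*=x+y,\qquad \eta-\eta_*=(x-y)^2/4-\rho^2 .
$$

**Conclusion.** On $\mathcal B$, strong concavity gives

$$
\psi(\xi_*,\eta_*)-\phi(\alpha,\beta)\ge c'\bigl[(\xi-\xi_*)^2+(\eta-\eta_*)^2\bigr].
$$

Outside $\mathcal B$, the left side is bounded below by a positive constant for small $t$, by compactness and the uniqueness of the maximizer at $t=0$. So the inequality holds on the whole triangle after decreasing $c'$. In particular $\phi^*=\psi(\xi_*,\eta_*)$, which proves (1).

Property (2) follows because $|x^2-\eta|=|x+y|\,|3x-y|/4\le|x+y|$. For (3), expand $\psi$ about $(\xi_*,\eta_*)$. The Hessian there is $-\nabla^2Q+O(\rho^2)$, and the displacement is $(x+y,O(\rho^2))$. ∎

By our choice of $J$ and the value of $\rho$,

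$$
J=(4+o(1))\,k\rho^2. \tag{4.1}
$$

### 4.2. The cost of one hourglass

The bundles of an hourglass have widths $w_i=kD^{|i-r|}$ for $0\le i\le2r$. If its classes have feasible densities $\bar p+x_0,\dots,\bar p+x_{2r+1}$, define its *cost* to be $\sum_iw_iU(x_i,x_{i+1})$.

Opposite end values $\pm\rho$ can be joined at no cost, by taking $x_i=(-1)^ix_0$. Equal end values cannot.

**Lemma 4.2 (Hourglass cost).** *Let $\epsilon\in\{\pm1\}$.*

1. *Some sequence with $x_0=x_{2r+1}=\epsilon\rho$ and all $|x_i|\le\rho$ has cost $(2+o(1))k\rho^2$.*
2. *If $x_0$ and $x_{2r+1}$ are both $(\epsilon+o(1))\rho$, the cost is at least $(2-o(1))k\rho^2$.*

*Proof.* Put $e_i=(-1)^i(x_i+x_{i+1})$. Telescoping gives

$$
(-1)^jx_j=x_0-\sum_{i<j}e_i,\qquad \sum_{i=0}^{2r}e_i=x_0+x_{2r+1}. \tag{4.2}
$$

Call $i$ *narrow* if $w_i\le k/\sqrt\rho$, and *wide* otherwise. The narrow indices form an interval around the waist. Summing geometric series,

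$$
\Omega:=\sum_{\rm narrow}\frac1{w_i}=\frac{2\kappa+o(1)}k,\qquad \sum_{\rm wide}\frac1{w_i}=o(1/k),\qquad \sum_{\rm narrow}w_i=O(k/\sqrt\rho),
$$

where we used $1+2/(D-1)=2\kappa$. So whenever all $x_i$ are $O(\rho)$, Lemma 4.1(3) gives

$$
\sum_{\rm narrow}w_iU(x_i,x_{i+1})=\kappa\sum_{\rm narrow}w_ie_i^2+o(k\rho^2). \tag{4.3}
$$

For (1), take $e_i=2\epsilon\rho/(\Omega w_i)$ for narrow $i$ and $e_i=0$ for wide $i$. Then $(-1)^jx_j$ moves monotonically from $\epsilon\rho$ to $-\epsilon\rho$. Each wide bundle joins the values $\rho$ and $-\rho$ and costs nothing. By (4.3), the narrow bundles cost $4\kappa\rho^2/\Omega+o(k\rho^2)=(2+o(1))k\rho^2$.

For (2), we may assume that the cost is at most $2k\rho^2$. Then $\sum_iw_ie_i^2=O(k\rho^2)$ by Lemma 4.1(2). Cauchy–Schwarz gives $\sum_i|e_i|=O(\rho)$ and $\sum_{\rm wide}|e_i|=o(\rho)$. By (4.2), all $x_i$ are $O(\rho)$ and $\sum_{\rm narrow}e_i=(2\epsilon+o(1))\rho$. A second use of Cauchy–Schwarz gives $\sum_{\rm narrow}w_ie_i^2\ge(4-o(1))\rho^2/\Omega$. Now apply (4.3) and $U\ge0$. ∎

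### 4.3. The cost of a phase vector

A *profile* is a feasible vector $p$ on $G$ that takes a constant value $p_A=\bar p+x_A$ on each class $A$. Its phase at $v$ is defined as for independent sets, by comparing the total densities of the two sides of the core. By (3.1),

$$
\Phi_G(p)=|E(G)|\,\phi^*-\mathcal E(p),\qquad \mathcal E(p)=\sum_{\text{bundles }AB}w_{AB}\,U(x_A,x_B), \tag{4.4}
$$

where $w_{AB}$ is the width. Neither the set of profiles nor $\Phi_G(p)$ depends on the random matchings.

**Proposition 4.3 (Optimal profiles).** *Let $\sigma\in\{\pm\}^{V(H)}$.*

1. *Some profile with all $|x_A|\le\rho$ has $\mathcal E(p)\le J\,\mathrm{unc}(\sigma)+o(Jm)$.*
2. *Every profile with phase vector $\sigma$ has $\mathcal E(p)\ge J\,\mathrm{unc}(\sigma)-o(Jm)$.*

*Proof.* For (1), put $x_A=\pm\sigma_v\rho$ on the classes $A=V^\pm_{v,i}$. The cores cost nothing, and the hourglasses of cut edges can be filled in at no cost. By Lemma 4.2(1) and (4.1), the two hourglasses of an uncut edge can be filled in at total cost $(1+o(1))J$. There are at most $\Delta m/2$ such edges.

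For (2), call $v\in V(H)$ *expensive* if the bundles of its core cost at least $\Delta J$ in total. The expensive cores pay at least $J$ for every edge of $H$ with an expensive endpoint.

If $v$ is not expensive, then by (2.1) each bundle $AB$ of its core satisfies

$$
U(x_A,x_B)\le\Delta J/N=O(\delta D^{-r})=o(\rho^4).
$$

By Lemma 4.1(2), $x_A$ and $x_B$ have absolute value $(1+o(1))\rho$ and opposite signs. The classes of the core are connected and its phase is $\sigma_v$, so $x_A=(\pm\sigma_v+o(1))\rho$ on every class $A=V^\pm_{v,i}$.

Lemma 4.2(2) therefore applies to both hourglasses of any uncut edge with no expensive endpoint. Together they cost at least $(1-o(1))J$. All remaining costs are nonnegative. ∎

## 5. From the Bethe functional to partition functions

### 5.1. The first moment

The densities $|I\cap A|/|A|$ of an independent set $I$ form a profile. Let $Z(p)$ be the total weight of the independent sets with profile $p$.

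**Lemma 5.1 (Upper bound in expectation).** *Every profile satisfies $\mathbb EZ(p)\le\exp\{\Phi_G(p)+O(mr\log N)\}$.*

*Proof.* The number of vertex sets with these densities is at most $\prod_Ae^{|A|h(p_A)}$, and each has weight $\prod_A\lambda^{|A|p_A}$. Fix one of them. Consider a bundle of width $w$ between classes of densities $\alpha$ and $\beta$. It has $\alpha w$ occupied half-edges on one side and $\beta w$ on the other. The probability that no two of these are matched is

$$
\frac{\binom{w-\alpha w}{\beta w}}{\binom w{\beta w}}=\frac{\binom{w}{\alpha w,\ \beta w,\ (1-\alpha-\beta)w}}{\binom w{\alpha w}\binom w{\beta w}}\le(w+1)^2e^{-w\,\mathsf I(\alpha,\beta)}.
$$

Here we bounded the multinomial coefficient by $e^{w\mathsf H(\alpha,\beta,1-\alpha-\beta)}$ and used $\binom w{\alpha w}\ge e^{wh(\alpha)}/(w+1)$. Multiply over the $O(mr)$ independent bundles, each of width at most $N$. ∎

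### 5.2. A lower bound for every realization

Lemma 3.1 does not apply directly to $G$, which need not be bipartite. It does apply once we fix the states of the waist vertices. Fixing them changes the marginals at distance $r$ by $O(D^{-r})$. If the states are drawn at random, this change has mean zero, so only its square contributes.

**Lemma 5.2 (Conditioning on the waists).** *If $p$ is a profile with all $|x_A|\le\rho$, then every realization of $G$ satisfies*

$$
\log Z_G\ge\Phi_G(p)-O(mkD^{-r}).
$$

*Proof.* Let $P$ be the set of endpoints of waist edges. Every other vertex of an hourglass, including those in its end classes, has exactly one neighbor in the next class toward the waist. Call that neighbor its *parent*. Since hourglasses share no classes, the parent edges form a forest with root set $P$. The core vertices in this forest have depth $r$. Every edge of $G$ is a waist edge, a parent edge or a core edge.

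**Random marginals.** Draw $Y\in\{0,1\}^P$ as follows. Independently for each waist edge $uv$, let $(Y_u,Y_v)$ equal $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $p_u$, $p_v$ and $1-p_u-p_v$. Define a random vector $q$ by

$$
q_v=\begin{cases}Y_v,&v\in P,\\ \theta_v(1-q_u),&v\text{ has parent }u,\\ p_v,&v\text{ is not in the forest},\end{cases}
\qquad\text{where }\theta_v=\frac{p_v}{1-p_u}=\frac1D+O(\rho).
$$

Along a parent edge we have $q_v-p_v=-\theta_v(q_u-p_u)$. Since $r\rho\to0$, it follows that

$$
\mathbb Eq_v=p_v\ \text{ for all }v,\qquad |q_v-p_v|=O(D^{-r})\ \text{ for all core vertices }v. \tag{5.1}
$$

The vector $q$ is feasible on parent edges because $\theta_v\le1$. It is feasible on core edges because both values there are $1/d+o(1)$.

**Applying the Bethe inequality.** Let $Z^Y$ be the total weight of the independent sets of the bipartite graph $G^\circ$ that agree with $Y$ on $P$. These sets are also independent in $G$. Jensen's inequality and Lemma 3.1 give

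$$
\log Z_G\ \ge\ \mathsf H(Y)+\mathbb E\log Z^Y\ \ge\ \mathsf H(Y)+\mathbb E\,\Phi_{G^\circ}(q). \tag{5.2}
$$

**Comparison with $\Phi_G(p)$.** We compare the right side of (5.2) with $\Phi_G(p)$ term by term.

- The fugacity terms agree by (5.1). The entropy terms of vertices outside the forest also agree.
- For $v\in P$ we have $h(q_v)=0$. The entropy terms of $\Phi_G(p)$ at waist vertices and waist edges are supplied exactly by
$$
\mathsf H(Y)=\sum_{\text{waist edges }uv}\bigl[h(p_u)+h(p_v)-\mathsf I(p_u,p_v)\bigr].
$$
- If $v$ has parent $u$, the chain rule for entropy gives $h(q_v)-\mathsf I(q_u,q_v)=(1-q_u)h(\theta_v)$. Its mean is $(1-p_u)h(\theta_v)=h(p_v)-\mathsf I(p_u,p_v)$.

Only the core edges remain, so

$$
\mathsf H(Y)+\mathbb E\,\Phi_{G^\circ}(q)=\Phi_G(p)-\sum_{\text{core edges }uv}\bigl[\mathbb E\,\mathsf I(q_u,q_v)-\mathsf I(p_u,p_v)\bigr].
$$

The function $\mathsf I$ has bounded second derivatives near $(1/d,1/d)$. Expand it about $(p_u,p_v)$. By (5.1), the linear term has mean zero and the remainder is $O(D^{-2r})$. There are $O(mN)=O(mkD^r)$ core edges, so the sum is $O(mkD^{-r})$. ∎

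### 5.3. Completing the proof

*Proof of Theorem 2.3.* There are $O(mr)$ classes, each of size at most $N$. So independent sets have at most $e^{O(mr\log N)}$ possible profiles. Sum Lemma 5.1 over those with phase vector $\sigma$, and apply (4.4) and Proposition 4.3(2). Since $r\log N=o(J)$, this proves (2.3).

For (2.4), apply Lemma 5.2 and (4.4) to the profile from Proposition 4.3(1). By (2.1), the additional error is $O(mkD^{-r})=o(mk\delta)=o(Jm)$. ∎

## 6. Further questions

**Removing the logarithms.** We took $J$ polylogarithmic so that it would absorb the polynomial factors in Lemma 5.1 and the number of profiles. Is there a one-query reduction with gadgets of size $O_d(\delta^{-2})$? A refinement of Lemma 3.1 that accounts for those polynomial factors would be a natural first step.

**Other two-spin systems.** Ruozzi's inequality covers all antiferromagnetic two-spin systems on bipartite graphs. For which of them does the analogue of Lemma 4.1 hold, and does the same construction then give a fine-grained reduction?

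## Appendix A. The source problem

We use two published results.

- **Quasilinear PCPs** ([Din07, Theorem 8.1], building on [BS08]). SAT on inputs of length $s$ has a polynomial-time PCP verifier with $\log_2(s\,\mathrm{polylog}\,s)$ random bits, $O(1)$ queries, perfect completeness and soundness $1/2$.
- **Explicit expanders** (see [Din07, Section 2]). For every $b$, one can construct in time $\mathrm{poly}(b)$ a bounded-degree multigraph on $b$ vertices in which every set $S$ with $|S|\le b/2$ has at least $|S|$ outgoing edges. Repeating edges raises any fixed positive expansion constant to $1$.

*Proof of Lemma 2.1.* Write each test of the verifier as a constant number of clauses with three literals each, allowing repeated literals and private auxiliary variables. This gives a formula with $M=\widetilde O(s)$ clauses. It is satisfiable if the input is. Otherwise every assignment violates at least $\varepsilon M$ clauses, for an absolute $\varepsilon>0$.

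Next we use the standard not-all-equal gadget. Introduce one global variable $z$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce a variable $y$ and form the triples $(\ell_1,\ell_2,y)$ and $(\neg y,\ell_3,z)$. For each pair within a triple, impose the constraint that its two literals differ. A triple violates three constraints if its literals are all equal, and exactly one otherwise.

Negating all variables preserves every constraint, so we may assume that $z$ is false. Then $y$ can make both triples non-constant exactly when the clause is true. The minimum number of violated constraints is therefore $2M$ for a satisfiable input, and at least $2M+2\varepsilon M$ otherwise. Each constraint says that two variables are equal or that they are unequal.

We now reduce degrees as in [PY91]. Give each occurrence of a variable in a constraint its own copy, and place equality constraints along an expander on the copies of each variable. Switching a minority set $S$ of copies to the majority value repairs at least $|S|$ new constraints and breaks at most $|S|$ old ones. So the minimum is unchanged.

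Finally, replace each equality by two inequalities through a new variable, which again preserves the minimum. The inequalities are the edges of a simple bounded-degree graph $H$ on $m=O(M)$ vertices, and violated constraints are uncut edges. Take $\tau=2M$ and a sufficiently small rational $\nu>0$. ∎

## References

- [BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.
- [CCYZ25] X. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing at the uniqueness threshold. *STOC*, 2025.
- [DFJ02] M. Dyer, A. Frieze and M. Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.* 31, 2002.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
- [GŠ26] A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.
- [GŠV16] A. Galanis, D. Štefankovič and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.* 25, 2016.
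- [GŠV26] A. Galanis, D. Štefankovič and E. Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.
- [Gur08] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, 2008.
- [JLY26] Z. Ju, J. Liu and Y. Yin. Fine-grained complexity across the computational phase transition. arXiv:2611.02702, 2026.
- [Kel85] F. P. Kelly. Stochastic models of computer communication systems. *J. Roy. Statist. Soc. B* 47, 1985.
- [MWW09] E. Mossel, D. Weitz and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probab. Theory Related Fields* 143, 2009.
- [PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.
- [Ruo12] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NIPS*, 2012. arXiv:1202.6035.
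- [Sly10] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010. arXiv:1005.5584.
- [SS14] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42, 2014. arXiv:1203.2602.
- [SV17] D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581, 2017.
- [Von13] P. O. Vontobel. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inform. Theory* 59, 2013.
- [Wei06] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
- [WJ14] A. Weller and T. Jebara. Clamping variables and approximate inference. *NIPS*, 2014.
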